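# Dictionary-Blind Image Reconstruction at the Oracle Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary-blind reconstruction estimates an image, a dictionary for its overlapping patches, and their sparse codes from undersampled measurements of that image alone. It works well in magnetic resonance imaging (MRI), but existing analyses show only that certain algorithms approach critical points. This paper proves a sharp recovery guarantee for the aggregate $\ell_0$ penalized formulation. The images are random superpositions of unknown local features, a class that includes convolutional sparse and dead-leaves images. Take any measurement matrix for which an oracle that knows the features and their locations can reconstruct the image. We show that, once an arbitrarily small fraction of Fourier samples is added, all near-minimizers of the blind problem recover the image and its patch subspaces, with mean squared error tending to zero with the noise level. The dictionary may have arbitrarily many surplus atoms. For uniformly random k-space sampling, the critical rate is exactly the number of degrees of freedom per pixel, below which the oracle also fails.

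## I. Introduction

Sparse models for image patches are widely used to regularize inverse problems. In MRI, such a model can be fitted to the very image being reconstructed, without training data [1]–[3]. The procedure appears circular, since the model is needed to remove aliasing and a clean image is needed to learn the model. This paper determines how many measurements the procedure needs. We recall the formulation first and then describe the results.

### A. Dictionary-Blind Image Reconstruction

Let $y\in\mathbb C^p$ be an image and let $z=Ay+w$ be its noisy measurements. The operator $P_i$ extracts the $\ell\times\ell$ patch whose first pixel is $i$, with wrap-around, and $n=\ell^2$. Ravishankar, Nadakuditi and Fessler [1] proposed the following problem, whose label we keep:

$$
\text{(P3)}\quad \min_{\hat y,D,X}\ \nu\|A\hat y-z\|^2+\sum_{i}\|P_i\hat y-Dx_i\|^2+\lambda^2\|X\|_0
\quad\text{s.t. } \|d_j\|=1,\ \|x_i\|_\infty\le L .
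$$

Here $D\in\mathbb C^{n\times J}$ has columns $d_j$, and $X$ has one column $x_i$ for each of the $p$ patches. They analyzed the accumulation points of a block coordinate descent method for (P3) and left recovery guarantees open.

The usual arguments of compressed sensing meet two obstacles. First, a plane wave at an unsampled frequency lies in the null space of $A$, yet all its patches are multiples of one atom. Hence no restricted isometry property holds uniformly over dictionaries. Second, a random k-space mask contains at most $p$ bits of randomness, far too few for a union bound over the $2^{Jp}$ supports of $X$.

### B. Contributions

We show that, for large images, ignorance of the dictionary costs nothing in sampling rate.

1. Any acquisition that suffices for an oracle also suffices for (P3), after an arbitrarily small fraction of Fourier samples is added (Theorem 1). The acquisition may be deterministic and needs no Fourier structure.
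2. The hypothesis of that theorem is necessary for recovery by any method (Theorem 2).
3. Uniformly random k-space sampling satisfies the hypothesis at every rate above the number $\alpha$ of degrees of freedom per pixel, however uneven the spectrum of the features is (Theorem 3).

The threshold for dictionary-blind MRI is therefore exactly $\alpha$, with no logarithmic or constant factor. The results concern near-minimizers of (P3). They do not assert that a particular algorithm finds one.

### C. Relation to Recent Works

Gleichman and Eldar [4] showed that blind compressed sensing with a fixed matrix is ill-posed unless the dictionary is restricted. Aghagolzadeh and Radha [5] allowed general dictionaries, using a fresh Gaussian matrix with more than $2k$ rows for each $k$-sparse signal. They also considered mixing fixed and random measurements. Tachella, Chen and Davies [6] gave conditions for identifying a signal set from the measurements of all its elements. Their positive results need generic operators, and they showed that a general group-invariant set cannot be identified through an equivariant operator. Fourier sampling is equivariant under shifts, so our results depend on the locality of patches.

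Jalali and Poor [7] attained the information-dimension limit [8] without knowledge of the source, using Gaussian matrices and a minimum-entropy decoder. Batenkov, Romano and Elad [9] studied overlapping patches with a known dictionary. We know of no earlier recovery guarantee for learning an unrestricted patch dictionary from the undersampled Fourier data of one image.

For images with independently chosen nonzero pixels, Theorem 3 follows from Farrell [10]. Kunisky [11] extended that result to incoherent tight frames with nearly equal norms. The frames that arise here have unequal norms. We equalize them by frame scaling, as in Barthe [12], using a determinant bound modeled on Szegő's prediction formula [13].

Lemma 3 is a variant of known asymptotic freeness and state evolution results [11], [14], [15], and we include a direct proof. The iteration in Lemma 4 is inspired by the golfing scheme [16], and the one in the proof of Theorem 3 by orthogonal approximate message passing [17].

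### D. Organization

Section II describes the image model. Section III states and discusses the recovery results, and Section IV concludes. The proofs are in the supplementary material (Sections V–VII).

## II. Image Model

### A. Formulation

Pixels form a periodic $\sqrt p\times\sqrt p$ grid. Fix features $g_1,\dots,g_q$ supported in $\{0,\dots,r\}^2$. Each pixel $u$ has a random label $\omega_u\subset\{1,\dots,q\}$ listing the features active there. The image is

$$
y=\sum_u\sum_{j\in\omega_u}\xi_{u,j}\,g_j(\cdot-u)=G\xi ,
$$

where $\xi\in\mathbb C^{qp}$ and the inactive columns of $G=G(\omega)$ are zero.

**Assumption 1.** There is a constant $C_0$, independent of $p$, such that the following hold.

(a) The law of $\omega$ is shift invariant, and its marginal on each fixed window converges as $p\to\infty$.

(b) If a real function $\Phi(\omega)$ changes by at most $\delta_u$ when $\omega_u$ is changed, then
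$$\mathbb P(|\Phi-\mathbb E\Phi|\ge t)\le 2\exp\big(-t^2/(C_0\textstyle\sum_u\delta_u^2)\big).$$

(c) Given $\omega$, the vector $\xi$ satisfies $\|\xi\|_\infty\le C_0$ and has a density bounded by $C_0^{\,p}$.

The features may be coherent or linearly dependent, and the coefficients may be correlated. By McDiarmid's inequality, (a) and (b) hold whenever each label is a fixed function of nearby i.i.d. variables.

### B. Examples

I.i.d. labels give the Bernoulli convolutional sparse model.

In a discrete dead-leaves model [18], one places over every pixel an independent shape from a finite list, with a uniformly random depth and a random complex color. Each pixel takes the color of the top shape covering it. This fits Assumption 1, with the indicators of subsets of $\{0,\dots,r\}^2$ as features and labels that select the visible part of each shape. The images are piecewise constant, with occlusions.

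## III. Recovery Analysis

### A. Definitions and Notations

Limits are taken as $p\to\infty$ with all other parameters fixed, and "w.h.p." means with probability tending to one. We write $\Pi_W$ for the orthogonal projector onto $W$, and $F_\Omega$ for the rows of the unitary DFT indexed by $\Omega$. A Bernoulli$(\rho)$ mask contains each frequency independently with probability $\rho$.

**Degrees of freedom.** Let $V=\operatorname{range}G$ and $W_i=W_i^\ell=P_iV$. Define

$$
\alpha_\ell=\lim_{p\to\infty}\frac{\mathbb E\dim W_i^\ell}{\ell^2},\qquad \alpha=\lim_{\ell\to\infty}\alpha_\ell .
$$

The number $\alpha_\ell$ is the sparsity factor of [1] for the true patch subspaces. Lemma 1 shows that $\alpha$ exists and is the limit of $\dim V/p$. We assume $0<\alpha<1$.

**Invisible frequencies.** Let $e_\theta$ be the $\ell\times\ell$ patch of the unit-amplitude plane wave with frequency $\theta\in\mathbb T^2$. Put

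$$
m_\ell(\theta)=\lim_{p\to\infty}\mathbb E\operatorname{dist}(e_\theta,W_i^\ell)^2,\qquad \mathcal Z=\bigcap_\ell\{m_\ell=0\}.
$$

The trigonometric polynomials $m_\ell$ increase with $\ell$ and have mean $\ell^2(1-\alpha_\ell)$. Thus $\mathcal Z$ is compact and has measure zero. It is empty for i.i.d. labels with $\mathbb P(\omega_u=\emptyset)>0$. It equals $\{0\}$ for dead leaves if some shape contains a $2\times2$ square.

**The oracle condition.** Let $k_\sigma(A_0)$ be the number of eigenvalues below $\sigma^2$ of the quadratic form $\|A_0v\|^2$ on $V$. Consider a sequence of matrices $A_0$, independent of the image model's randomness, with $\|A_0\|\le1$. We call it *oracle-sufficient* if, for every $\varepsilon>0$, there is $\sigma>0$ such that $k_\sigma(A_0)\le\varepsilon p$ w.h.p.

Finally, $\widehat W_i$ denotes the span of the atoms used by $x_i$.

### B. Results for General Measurements

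**Theorem 1.** *Let Assumption 1 hold and let $A_0$ be oracle-sufficient. Fix $\eta\in(0,1)$ and an open set $\mathcal N\supset\mathcal Z$. Let $\Omega$ consist of the frequencies in $\mathcal N$ and an independent Bernoulli$(\eta)$ mask. Let the rows of $A$ include those of $A_0$ and $F_\Omega$.*

*There are $\ell_*$ and $L_*(\ell)$ with the following property. For all*
$$\ell\ge\ell_*,\quad J\ge q(\ell+r)^2,\quad L\ge L_*(\ell),\quad \nu>0,\quad \varepsilon>0,$$
*there are $\delta,\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0]$, the following holds w.h.p. For every noise vector with $\|w\|^2\le\delta\lambda^2p$, every feasible point of (P3) whose objective is within $\delta\lambda^2p$ of the minimum satisfies*

*(i)* $\ \sum_i\|\Pi_{\widehat W_i}-\Pi_{W_i}\|_F^2\le\varepsilon p$,

*(ii)* $\ \|\hat y-y\|^2\le\varepsilon p$.

Statement (i) says that the patch model is learned, and Statement (ii) that the image is recovered. The patch size does not depend on $\varepsilon$, and $J$ and $L$ have no upper limit. The noise may be adversarial, and its allowed power per pixel does not shrink with $p$.

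The added samples cannot be omitted in general. Take well-separated copies of the two-pixel feature $(1,1)$ with i.i.d. symmetric coefficients, and let $A_0$ keep the even pixel columns. The oracle recovers the image. Negating the odd columns leaves the data unchanged and produces the model with feature $(1,-1)$, so no blind method handles both. The set $\mathcal N$ is needed for a similar reason: adding a constant to all colors of a dead-leaves image changes only its zero frequency.

The next result justifies the name of the oracle condition.

**Theorem 2.** *Let Assumption 1 hold, and consider estimators $\hat y$ that know the model, the labels and the measurement matrix.*

*(i) Let $A_0$ be independent of $(\omega,\xi)$ and have at most $\rho p$ rows w.h.p., where $\rho<\alpha$. Then $\liminf_p \mathbb E\|\hat y-y\|^2/p>0$, even without noise.*

*(ii) Let $A_0$ be deterministic with $\|A_0\|\le1$, and not oracle-sufficient. Then there is $c>0$ such that $\limsup_p\mathbb E\|\hat y-y\|^2/p\ge c$ under white Gaussian noise of any positive variance.*

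### C. Results for Compressed Sensing MRI

**Theorem 3.** *Let Assumption 1 hold. If $\Omega$ is an independent Bernoulli$(\rho)$ mask with $\rho>\alpha$, then $F_\Omega$ is oracle-sufficient.*

**Corollary 1.** *Let $A=F_\Omega$, where $\Omega$ consists of a Bernoulli$(\rho)$ mask and the frequencies in an open set $\mathcal N\supset\mathcal Z$. If $\rho>\alpha$, the conclusions of Theorem 1 hold. If the total sampling fraction tends to a limit below $\alpha$, every estimator has mean squared error bounded away from zero.*

To obtain the first claim, couple the mask to contain independent Bernoulli$(\rho')$ and Bernoulli$(\rho-\rho')$ masks, where $\alpha<\rho'<\rho$, and apply Theorems 3 and 1. The second claim is Theorem 2(i). Since $\mathcal Z$ is a compact null set, $\mathcal N$ can be chosen to contain an arbitrarily small fraction of k-space.

For example, a dead-leaves image can be reconstructed blindly from slightly more than one k-space sample per visible leaf.

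## IV. Conclusions

For a broad class of stationary images, the aggregate $\ell_0$ penalized problem (P3) attains the sampling rate of an oracle that knows both the dictionary and the supports. The guarantee is asymptotic and in mean square, and we have not estimated $\ell_*$ or $\lambda_0$. It remains open at which rates block coordinate descent reaches a near-minimizer, and whether random k-space lines can replace the added random points.

---

# Supplementary Material

## V. Preliminary Lemmas

Constants $C,c$ do not depend on $p$. An event has *overwhelming probability* if it fails with probability $O(p^{-m})$ for every $m$. Let $f_k$ be the orthonormal Fourier basis. We write $x(k)=f_k^*x$ and $T_{kl}=f_k^*Tf_l$, and $1_\Omega$ denotes the projector onto the frequencies in $\Omega$.

### A. Tilings

Fix $\ell>r$. Cover all but $o(p)$ pixels by disjoint $\ell\times\ell$ tiles that do not wrap around. Let $V^-$ be the span of the active features whose support squares lie within one tile. Let $V^+$ consist of the images whose restriction to each tile $i$ lies in $W_i^\ell$.

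**Lemma 1.** *(i) We have $V^-\subset V\subset V^+$ and $\dim V^+-\dim V^-\le 4qrp/\ell+o(p)$. The limit $\alpha$ exists, and $\dim V/p\to\alpha$ in probability.*

*(ii) There is $\gamma=\gamma(\ell)\in(0,1]$ such that $GG^*\succeq\gamma\Pi_{V^-}$ and $P_iGG^*P_i^*\succeq\gamma\Pi_{W_i}$. Moreover, $V^-$ has an orthonormal basis whose first nonzero entries, in lexicographic order, lie at distinct pixels and have squared modulus at least $\gamma$.*

*Proof.* At most $q((\ell+r)^2-(\ell-r)^2)=4qr\ell$ features meet a tile without lying in it, which gives the dimension bound. Since $\mathbb E\dim V^+/p\to\alpha_\ell$, all limit points of $\mathbb E\dim V/p$ lie in $[\alpha_\ell-4qr/\ell,\alpha_\ell]$, for every $\ell>r$. Hence this sequence and $\alpha_\ell$ have a common limit. One label changes $\dim V$ by at most $q$, so Assumption 1(b) gives concentration.

For (ii), every subspace has an orthonormal basis in echelon form, and a patch or tile has only finitely many label configurations. ∎

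### B. Local Matrices

A random matrix $T$ is *local* if, for some fixed $K$, its entry at pixels $(u,u')$ has three properties. It is bounded by $K$, it vanishes for $|u-u'|>K$, and it is a function of $u'-u$ and $(\omega_{u+e})_{|e|\le K}$. The function may depend on $p$. By shift invariance, $\mathbb ET$ is diagonal in the Fourier basis.

**Lemma 2.** *Let $T$ be local, let $T^\circ=T-\mathbb ET$, and fix $\beta\in(0,1)$. Then w.h.p. $\max_{k,l}|T^\circ_{kl}|\le p^{-1/2}\log p$ and*
$$\max_l\ \max_{|B|\le\beta p}\ \sum_{k\in B}|T^\circ_{kl}|^2\le C\beta\log(e/\beta),$$
*where $C$ does not depend on $\beta$.*

*Proof.* Let $x$ be a unit vector with pixel values $x_{u'}$. Changing $\omega_u$ changes $x^*Tf_l$ by at most $Cp^{-1/2}\sum_{|u'-u|\le K}|x_{u'}|$. Hence $\mathbb P(|x^*T^\circ f_l|\ge t)\le4e^{-cpt^2}$. Taking $x=f_k$ gives the first claim. For the second, take a union bound over $l$, over the at most $(e/\beta)^{\beta p}$ sets $B$, and over a $1/2$-net of size $5^{2|B|}$ in the unit sphere of $\operatorname{span}\{f_k:k\in B\}$. ∎

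### C. Repeated Use of One Random Mask

Fix $K$ and let $\tau=p^{-c}$ with $c>0$. Call $x$ *flat* if $\|x\|\le K$ and $\max_k|x(k)|\le\tau$. Write $\Phi\prec\tau$ if $\|\Phi\|_{L^m}=O(\tau p^\varepsilon)$ for all $m$ and $\varepsilon>0$, uniformly in the deterministic data. This relation is preserved by maxima over polynomially many variables.

We use the moment form of the Efron–Stein inequality [19]. Let $\Phi$ be a function of independent variables, and let $\Delta_l$ be the largest change in $\Phi$ obtainable from the current point by altering variable $l$. Then
$$\|\Phi-\mathbb E\Phi\|_{L^m}\le C_m\Big\|\big(\textstyle\sum_l\Delta_l^2\big)^{1/2}\Big\|_{L^m},\qquad m\ge2. \tag{1}$$

**Lemma 3.** *Let $S$ be diagonal in the Fourier basis, with i.i.d. entries $S_k\in[-K,K]$ of mean zero and variance $v$. Let the matrices $Z,B$ and the vector $b$ be deterministic with norms at most $K$. Suppose the deterministic vector $x$ and all columns of $Z$ are flat, and put $x_j=(ZS)^jx$. For each fixed $j\ge0$,*

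*(i)* $\ b^*Sx_j\prec\tau$,

*(ii)* $\ \|BSx_j\|^2-v\sum_k\|Bf_k\|^2\,\mathbb E|x_j(k)|^2\prec\tau$.

*In particular, if all columns of $Z$ have squared norm at most $\mu$, then with overwhelming probability*
$$\|x_j\|^2\le(v\mu)^j\|x\|^2+o(1). \tag{2}$$

*Proof.* We use induction on $j$. Put $T_i=(ZS)^iZ$, $u=Sx_j$, and $\pi_l=\sum_{i\le j}|x_i(l)|$. Let $t$ be the largest modulus of an entry of $T_0,\dots,T_{j-1}$, with $t=0$ if $j=0$. Clearly $\|\pi\|_2\le C$. Statement (i) for smaller indices, with $b^*$ a row of $Z$, gives $\|\pi\|_\infty\prec\tau$ and $t\prec\tau$.

Change $S_l$ to any $S_l'\in[-K,K]$, and mark the new quantities by primes. Telescoping gives
$$x_j'-x_j=(S'_l-S_l)\sum_{i<j}x_i'(l)\,T_{j-1-i}f_l ,$$
and likewise for smaller indices. Taking coordinate $l$ successively shows that $|x_i'(l)|\le C\pi_l$ for $i\le j$. Therefore
$$|x_j'(l)-x_j(l)|\le Ct\pi_l,\qquad u'-u=c_lf_l+\sum_{i<j}c_{il}\,ST_if_l,\qquad |c_l|,|c_{il}|\le C\pi_l. \tag{3}$$
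The matrices $ST_i$ are bounded and do not depend on $l$. So both $\Phi=b^*u$ and $\Phi=\|Bu\|^2$ satisfy $\sum_l\Delta_l^2\le C\|\pi\|_\infty^2$, and (1) gives $\Phi-\mathbb E\Phi\prec\tau$.

It remains to compute the means. In a term with index $k$, primes now refer to setting $S_k'=0$, so primed quantities are independent of $S_k$. First,
$$|\mathbb E\,b^*u|=\Big|\sum_k\overline{b(k)}\,\mathbb E\,S_k\big(x_j(k)-x_j'(k)\big)\Big|\le C\,\mathbb Et .$$
This proves (i).

Next, let $\Gamma$ be the off-diagonal part of $B^*B$. By (3), the diagonal part contributes $v\sum_k\|Bf_k\|^2\mathbb E|x_j(k)|^2+O(\mathbb Et)$ to $\mathbb E\|Bu\|^2$. The rest is
$$\sum_k\mathbb E\,S_k\Big(\overline{x_j(k)}\,(\Gamma u)(k)-\overline{x'_j(k)}\,(\Gamma u')(k)\Big).$$
By (3) and $\Gamma_{kk}=0$, the expression in parentheses has modulus at most $Ct\pi_k|(\Gamma u)(k)|+Ct'\pi_k^2$, where $t'=\max_{i<j,\,k}|(\Gamma ST_i)_{kk}|$. Statement (i), applied to the columns of $Z$, gives $t'\prec\tau$. Summing over $k$ proves (ii). Taking $B=Z$ and iterating gives (2). ∎

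## VI. Proof of Theorem 1

A competing solution may drop some directions of the true patch subspaces and add others. We show that, to fit the data, it must add more than it drops by a fixed factor. The aggregate $\ell_0$ penalty rules this out, which gives Statement (i). A separate argument then excludes errors that are concentrated on few frequencies.

Put $\eta'=\eta/3$. We may assume that $\Omega$ contains independent Bernoulli$(\eta')$ masks $\Omega_1,\Omega_2,\Omega_3$. Let $A_1$ be the stack of $A_0$, $F_{\mathcal N}$, $F_{\Omega_1}$ and $F_{\Omega_2}$. The mask $\Omega_3$ is reserved for Section VI-D.

For any patch side $m$, define the residuals and their quadratic form by
$$e_i^m(h)=(I-\Pi_{W_i^m})P_i^mh,\qquad h^*H_mh=\sum_i\|e_i^m(h)\|^2 .$$
The norms $\|e_i^m(h)\|$ increase with $m$. The matrix $H_m$ is local, and $\|H_m\|\le m^2$. Its mean has Fourier diagonal entries $m_m(\theta)+o(1)$. By compactness we can fix $\ell_1$ such that, for large $p$, the entries of $\bar H=\mathbb EH_{\ell_1}$ are at least some $c_1>0$ outside $\mathcal N$.

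### A. Local Stability

For a square $\mathcal I$ of pixels, let $H_m^{\mathcal I}$ be $H_m$ with the terms $i\in\mathcal I$ omitted. Let $\mathcal I^+$ be the union of the $\ell_0\times\ell_0$ patches indexed by $\mathcal I$, where $\ell_0$ is chosen below. Put
$$|h|_{\mathcal I}^2=h^*H_{\ell_0}^{\mathcal I}h+\|A_1h\|^2 .$$

**Lemma 4.** *There are $\ell_0\ge\ell_1$ and $M$ with the following property. For every fixed side length and every $\varepsilon>0$, w.h.p. all squares $\mathcal I$ of that side and all $h$ satisfy*
$$\|h|_{\mathcal I^+}\|^2\le M|h|_{\mathcal I}^2+\varepsilon\|h\|^2. \tag{4}$$

It is essential that $M$ depends on neither the side length nor $\varepsilon$.

*Proof.* Call a matrix $T$ *neutral* if $\|T\|\le C$ and $\|h-T^*h\|\le C|h|_{\mathcal I}$ for all $h$, where $C$ is independent of the side length and of $\varepsilon$. Products of a fixed number of neutral matrices are neutral. We construct three kinds.

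*Masks.* For $a=1,2$, the matrix $S_a=I-1_{\Omega_a}/\eta'$ is neutral. Its entries have mean zero and variance $v=(1-\eta')/\eta'$.

*A matrix with flat columns.* Put
$$\Psi=(\bar H-H_{\ell_1}^{\mathcal I})\,\bar H^{-1}1_{\mathcal N^c},$$
with the inverse taken outside $\mathcal N$. It is neutral because $h-\Psi^*h=1_{\mathcal N}h+1_{\mathcal N^c}\bar H^{-1}H_{\ell_1}^{\mathcal I}h$.

Omitting $\mathcal I$ changes each vector $H_{\ell_1}f_l$ by $O(p^{-1/2})$. By Lemma 2, w.h.p. all entries of $\Psi$ are at most $p^{-2/5}$, and any $\beta p$ entries of a column have total energy at most $C\beta\log(e/\beta)$. An orthogonal projector $R$ of rank at most $\beta^2p$ has at most $\beta p$ diagonal entries above $\beta$. For all such $R$ it follows that
$$\max_l\sum_kR_{kk}|\Psi_{kl}|^2\le C_2\beta\log(e/\beta), \tag{5}$$
where $C_2$ depends only on the model, $\ell_1$ and $c_1$. Fix $\beta$ so that $v^2C_2\beta\log(e/\beta)\le1/8$.

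*A projector of low rank.* By oracle sufficiency, w.h.p. $V$ has a subspace $V_1$ of codimension at most $\beta^2p/2$ on which $A_0$ is bounded below by some $\sigma_1>0$. Choose $\ell_0>\max(\ell_1,r)$ with $4qr/\ell_0<\beta^2/4$, and form $V^+$ with tiles of side $\ell_0$. If $h=h_1+h_2$ with $h_1\in V_1$ and $h_2\perp V^+$, then
$$\|h_2\|^2\le h^*H_{\ell_0}h,\qquad \sigma_1\|h_1\|\le\|A_0h\|+\|h_2\| .$$
So, for some $\sigma>0$, the matrix $H_{\ell_0}+A_0^*A_0$ has at most $\frac34\beta^2p+o(p)$ eigenvalues below $\sigma^2$. Omitting $\mathcal I$ is a perturbation of bounded rank. Hence the spectral projector $R$ of $H_{\ell_0}^{\mathcal I}+A_0^*A_0$ onto $[0,\sigma^2)$ has rank at most $\beta^2p$. It is neutral, since $\|h-Rh\|\le|h|_{\mathcal I}/\sigma$.

*Iteration.* Condition on $\omega$ and $A_0$. The remaining events have overwhelming probability, so they hold for all $\mathcal I$ at once. Let $Z=RS_1\Psi$. Apply Lemma 3 with $j=0$ to the columns of $\Psi$. Together with (5), it shows that the entries of $Z$ are at most $p^{-1/3}$ and its columns have squared norm at most $1/(4v)$.

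Unit vectors $x$ supported in $\mathcal I^+$ have Fourier coefficients $O(p^{-1/2})$. Condition on $S_1$ and apply (2) on a $1/2$-net of these vectors. For any fixed $j_0$, all such $x$ then satisfy
$$\|(ZS_2)^jx\|\le4\cdot2^{-j}\qquad(j\le j_0).$$
Since $ZS_2$ is neutral, telescoping gives
$$|x^*h|\le\sum_{j<j_0}4\cdot2^{-j}\,C|h|_{\mathcal I}+4\cdot2^{-j_0}\|h\| .$$
Taking $j_0$ large proves (4). ∎

Apply (4) to squares of side one. It shows that the inverse of $M(H_{\ell_0}+A_1^*A_1)+\varepsilon I$ has pixel diagonal entries at most one, and so has trace at most $p$. Thus, for each $\varepsilon>0$, w.h.p.
$$H_{\ell_0}+A_1^*A_1\ \text{ has at most } 2\varepsilon p\ \text{ eigenvalues in } [0,\varepsilon/M]. \tag{6}$$

### B. The Effect of Added Directions

Define
$$M'=M\ell_0^2,\quad \kappa=\frac1{2M'+2},\quad n_-=(\ell-\ell_0+1)^2,\quad n_+=(\ell+r)^2,\quad \chi=(1-\kappa)\frac{n_+}{n_-}.$$
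Choose $\ell_*\ge\ell_0$ so that $\chi<1$ for all $\ell\ge\ell_*$. From now on $\ell,J,L,\nu$ are fixed, and constants may depend on them.

**Lemma 5.** *For each $\varepsilon>0$ there is $c>0$ such that the following holds w.h.p. For all subspaces $U_i\supset W_i$ of $\mathbb C^n$ with $\dim U_i\le\dim W_i+b_i$, the quadratic form*
$$\sum_i\operatorname{dist}(P_ih,U_i)^2+\|A_1h\|^2 \tag{7}$$
*has at most $(1-\kappa)\sum_ib_i/n_-+3\varepsilon p$ eigenvalues below $c^2$.*

*Proof.* Let $N$ be the corresponding spectral subspace. Put $s(h)=(e_j^{\ell_0}(h))_j$. Let $s_i(h)$ be the part of $s(h)$ belonging to the $n_-$ small patches contained in patch $i$. Then $\sum_i\|s_i(h)\|^2=n_-\|s(h)\|^2$. Also, $s_i(h)$ is a linear function of $P_ih$ that has norm at most $\ell_0$ and vanishes on $W_i$.

Take $c^2\le\varepsilon/(2M)$. By (6), $N$ has a subspace $N'$ of codimension at most $2\varepsilon p$ on which $\|h\|^2\le(2M/\varepsilon)\|s(h)\|^2$. Apply (4) with $\mathcal I^+$ equal to patch $i$ and with $c^2$ in place of $\varepsilon$. For $h\in N'$,
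$$\|s_i(h)\|^2\le M'\big(\|s(h)\|^2-\|s_i(h)\|^2\big)+\ell_0^2(M+1)c^2\|h\|^2 .$$
For small $c$, the last term is at most $\|s(h)\|^2/2$. Hence $\|s_i(h)\|^2\le(1-\kappa)\|s(h)\|^2$.

Give $N'$ the Hilbert norm $\|s(h)\|$. The map $s_i$ on $N'$ has rank at most $n$ and squared norm at most $1-\kappa$. The condition $\Pi_{U_i}P_ih\in W_i$ defines a subspace of codimension at most $b_i$, on which
$$\|s_i(h)\|\le\ell_0\operatorname{dist}(P_ih,U_i)\le\ell_0c\|h\| .$$
Consequently $\|s_i\|_F^2\le(1-\kappa)b_i+2nM\ell_0^2c^2/\varepsilon$. For small $c$, summing over $i$ gives
$$n_-\dim N'\le(1-\kappa)\sum_ib_i+\varepsilon p. \qquad ∎$$

### C. Proof of Statement (i)

**Reduction to finitely many patterns.** The normalized nonzero restrictions of shifted features to a patch form a dictionary with at most $qn_+$ atoms. Each $W_i$ has a basis among them. The coefficients of $P_iy$ in such a basis are bounded by a constant, which we take as $L_*(\ell)$.

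Comparison with this feasible point shows that every point considered in the theorem has objective at most $\lambda^2(\sum_i\dim W_i+\delta'p)$. Here $\delta'=(1+\nu)\delta$, and we take $\delta',\lambda\le1$. With $h=\hat y-y$, it follows that
$$\sum_i\dim\widehat W_i\le\sum_i\dim W_i+\delta'p, \tag{8}$$
$$\sum_i\|P_i\hat y-Dx_i\|^2+\|A_1h\|^2+\|F_{\Omega_3}h\|^2\le C\lambda^2p. \tag{9}$$
Since $\|Dx_i\|\le JL$, we also have $\|\hat y\|^2\le Cp$.

A *pattern* is a family $(W_i')_i$ of subspaces of $\mathbb C^n$. For a fixed large constant $C_1$, call it *$t$-consistent* if some $\hat y$ with $\|\hat y\|^2\le C_1p$ satisfies
$$\sum_i\operatorname{dist}(P_i\hat y,W_i')^2+\|A_1(\hat y-y)\|^2\le C_1t^2p .$$

In each dimension, fix a $\lambda$-net of subspaces for the Frobenius distance between projectors. Round each $\widehat W_i$ to an element $W_i'$ of this net by a fixed rule. The resulting pattern is $\lambda$-consistent by (9). It takes at most $2^J$ distinct values, so it belongs to a deterministic family of at most $C_\lambda2^{Jp}$ patterns.

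For $t\in(0,1)$, let $a_i(t)$ count the singular values of $(I-\Pi_{W_i'})|_{W_i}$ that are at least $t$. Let $b_i(t)$ do the same for $(I-\Pi_{W_i})|_{W_i'}$. These count the dropped and added directions. Write $a(t)$ and $b(t)$ for their sums over $i$. Both $\dim W_i-a_i(t)$ and $\dim W_i'-b_i(t)$ equal the number of singular values of $\Pi_{W_i'}\Pi_{W_i}$ above $\sqrt{1-t^2}$. So (8) gives
$$b(t)\le a(t)+\delta'p. \tag{10}$$

**Lemma 6.** *For $s\in(0,1)$ and $\varepsilon>0$, there is $t\in(0,s)$ such that the following holds w.h.p. over $(\omega,A_1)$. Each pattern with*
$$a(s)\ge\chi\,b(t)+5n_+\varepsilon p$$
*is $t$-consistent with probability at most $4^{-Jp}$ over $\xi$.*

*Proof.* Let $U_i$ be the span of $W_i$ and the $b_i(t)$ leading right singular vectors of $(I-\Pi_{W_i})|_{W_i'}$. Every $x\in W_i'$ is within $t\|x\|$ of $U_i$. Let $N$ be the spectral subspace from Lemma 5. It does not depend on $\xi$, and
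$$\dim N\le\chi\,b(t)/n_++3\varepsilon p .$$
If the pattern is $t$-consistent, the form (7) is at most $Ct^2p$ at $h=\hat y-y$. Hence $\operatorname{dist}(h,N)\le Ct\sqrt p$. Here and below, constants may depend on $s$ and $\varepsilon$, but not on $t$.

Define $Tx=((I-\Pi_{W_i'})P_ix)_i$. Since $\|T\|\le\ell$ and $\|T\hat y\|\le Ct\sqrt p$, consistency implies
$$\|\Pi_{(TN)^\perp}TG\xi\|\le Ct\sqrt p. \tag{11}$$

By Lemma 1(ii), the matrix $(I-\Pi_{W_i'})P_iG$ has at least $a_i(s)$ singular values that are at least $s\sqrt\gamma$. Let $Y_i$ be the span of its $a_i(s)$ leading right singular vectors. Then
$$G^*T^*TG\succeq s^2\gamma\sum_i\Pi_{Y_i}.$$
The space $Y_i$ involves only coefficients of features meeting patch $i$, and each feature meets at most $n_+$ patches. Thus $\sum_i\Pi_{Y_i}\preceq n_+I$. This sum has trace $a(s)$, so at least $(a(s)-\varepsilon p)/n_+$ of its $qp$ eigenvalues are at least $\varepsilon/q$.

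That number exceeds $\dim N$ by at least $\varepsilon p$. Hence the matrix in (11) has $k=\lceil\varepsilon p\rceil$ singular values that are at least $s\sqrt{\gamma\varepsilon/q}$. So (11) confines the projection of $\xi$ on a fixed $k$-dimensional subspace to a ball of radius $Ct\sqrt p$. The complementary projection always lies in a ball of radius $C\sqrt p$.

A ball of radius $R$ in $\mathbb C^k$ has volume $(\pi R^2)^k/k!$, and $x^k/k!\le e^x$. The product of the two balls therefore has volume at most $C^p(Ct)^{2k}$. Assumption 1(c) gives the claim for small $t$. ∎

Fix $s_0\in(0,1)$, $\varepsilon'>0$ and an integer $m$. Apply Lemma 6 repeatedly, with $\varepsilon'$ in place of $\varepsilon$, to obtain $s_0>s_1>\dots>s_m$. Take $\lambda\le s_m$ and $\delta'\le\varepsilon'$.

The union bound over patterns and scales has total probability $mC_\lambda2^{Jp}4^{-Jp}\to0$. Together with (10), it shows that w.h.p. the rounded pattern of every near-minimizer satisfies
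$$a(s_j)\le\chi\,a(s_{j+1})+(5n_++1)\varepsilon'p\qquad(j<m).$$
Hence
$$a(s_0)\le\chi^mnp+\frac{(5n_++1)\varepsilon'p}{1-\chi}.$$
Finally,
$$\sum_i\|\Pi_{W_i'}-\Pi_{W_i}\|_F^2\le a(s_0)+b(s_0)+2ns_0^2p .$$
Choose $s_0$ and $\varepsilon'$ small and $m$ large. Using (10) again and the rounding error $\lambda$ proves Statement (i). ∎

### D. Proof of Statement (ii)

The bound (6) leaves an exceptional subspace of small dimension. We show that it contains no bounded image of substantial energy.

**Lemma 7.** *For all $K,\varepsilon>0$ there is $\delta_1>0$ such that the following holds w.h.p. Every $h$ with pixel values bounded by $K$ and*
$$h^*H_{\ell_0}h+\|A_1h\|^2+\|F_{\Omega_3}h\|^2\le\delta_1p$$
*satisfies $\|h\|^2\le\varepsilon p$.*

*Proof.* Put $\psi(h)=\sum_k\min(|h(k)|,1)$, and let $\psi_3(h)$ be the same sum over $k\in\Omega_3$. Both functions are $\sqrt p$-Lipschitz.

*Step 1: $\psi(h)/p$ is small.* Fix a small $\zeta_1>0$. Let $E$ be the spectral subspace in (6) for a parameter $\varepsilon_1$. It is independent of $\Omega_3$. Its ball of radius $K\sqrt p$ has a $\zeta_1\sqrt p$-net of size at most $(3K/\zeta_1)^{4\varepsilon_1p}$. For each net point $g$, Hoeffding's inequality gives
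$$\mathbb P\big(\eta'\psi(g)>\psi_3(g)+\zeta_1p\big)\le e^{-2\zeta_1^2p}.$$
For small $\varepsilon_1$, w.h.p. none of these events occurs.

Now $\operatorname{dist}(h,E)^2\le M\delta_1p/\varepsilon_1$ and $\psi_3(h)\le\sqrt{\delta_1}\,p$. For small $\delta_1$, the vector $h$ is within $2\zeta_1\sqrt p$ of the net, and so $\eta'\psi(h)\le6\zeta_1p$. Thus, for any $\zeta>0$, we can ensure that $\psi(h)\le\zeta^2p$.

*Step 2: $H_{\ell_1}$ can be replaced by its mean.* Let $\mathcal S$ be the deterministic set of images with pixel values bounded by $K$ and $\psi\le\zeta^2p$. Deleting the Fourier coefficients of modulus below one moves such an image by at most $\zeta\sqrt p$ and leaves at most $\zeta^2p$ coefficients. So $\mathcal S$ contains a $4\zeta\sqrt p$-net of size at most $\exp(C\zeta^2\log(e/\zeta)p)$.

For a fixed $g\in\mathcal S$, one label changes $g^*H_{\ell_1}g$ by at most $C$. Therefore
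$$\mathbb P\big(|g^*(H_{\ell_1}-\bar H)g|>\varepsilon_2p\big)\le2e^{-c\varepsilon_2^2p}.$$
Given $\varepsilon_2>0$, take $\zeta$ small. Then w.h.p. $|h^*(H_{\ell_1}-\bar H)h|\le2\varepsilon_2p$ throughout $\mathcal S$. Since $H_{\ell_1}\preceq H_{\ell_0}$, the images in the lemma satisfy
$$c_1\|1_{\mathcal N^c}h\|^2\le h^*\bar Hh\le(\delta_1+2\varepsilon_2)p,\qquad \|1_{\mathcal N}h\|^2\le\delta_1p .$$
Choosing $\varepsilon_2$ and $\delta_1$ small proves the lemma. ∎

For a near-minimizer, the error $h=\hat y-y$ satisfies
$$h^*H_{\ell_0}h\le\sum_i\operatorname{dist}(P_i\hat y,W_i)^2\le C\lambda^2p+2(JL)^2\sum_i\|\Pi_{\widehat W_i}-\Pi_{W_i}\|_F^2 .$$
By Statement (i), the right side can be made an arbitrarily small multiple of $p$.

Replace pixel $i$ of $\hat y$ by the first entry of $Dx_i$, for every $i$. By (9), this moves $h$ by at most $C\lambda\sqrt p$. The new error has pixel values bounded by a constant, because $\|Dx_i\|\le JL$ and $y$ is bounded. Lemma 7 and (9) now give Statement (ii). ∎

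## VII. Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

In case (i), the kernel of $A_0$ on $V$ has dimension at least $\varepsilon p$ w.h.p., where $\varepsilon=(\alpha-\rho)/2$. Put $\sigma=0$ in this case.

In case (ii), there is $\varepsilon>0$ such that $\mathbb P(k_\sigma>2\varepsilon p)\not\to0$ for every $\sigma>0$. Take $\sigma^2$ to be the noise variance. One label changes $k_\sigma$ by at most $q$. By Assumption 1(b), $k_\sigma\ge\varepsilon p$ w.h.p. along a subsequence.

Fix $\ell>r$ with $4qr/\ell<\varepsilon/2$, and condition on such $\omega$ and $A_0$. In both cases $V^-$ has a subspace of dimension $k\ge\varepsilon p/2$ on which $\|A_0v\|\le\sigma\|v\|$. By Lemma 1(ii), $G$ has a right inverse on $V^-$ of norm at most $\gamma^{-1/2}$. It maps this subspace to a space $\Xi\subset\mathbb C^{qp}$ on which
$$\|Gx\|^2\ge\gamma\|x\|^2,\qquad\|A_0Gx\|\le C\sigma\|x\| .$$

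Write $\xi=\xi_1+\xi_2$ with $\xi_1\in\Xi$ and $\xi_2\perp\Xi$, and reveal $\xi_2$ to the estimator. By Assumption 1(c), the differential entropy of $\xi$ is at least $-Cp$, and that of $\xi_2$ is at most $Cp$.

Given $\xi_2$, the data carry no information about $\xi_1$ in case (i). In case (ii), the Gaussian channel bound limits this information to $\mathbb E\|A_0G\xi_1\|^2/\sigma^2\le Cp$. So the entropy of $\xi_1$ given $\xi_2$ and the data is at least $-Cp$.

That entropy is at most $k\log(\pi e\,\mathcal E/k)$, where $\mathcal E$ is the minimum mean squared error for $\xi_1$. Hence $\mathcal E\ge cp$, with $c$ independent of $\sigma$. The minimum mean squared error for $y$ is at least $\gamma\mathcal E$. ∎

### B. Equalizing the Spectrum

A sequence of random matrices is *quasi-local* if it can be approximated by local ones to any fixed accuracy in operator norm, uniformly in $\omega$ and large $p$. This class is closed under sums, products and expectations. By polynomial approximation, it is also closed under continuous functions of Hermitian members.

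For a deterministic real matrix $\phi$ that is diagonal in the Fourier basis, put
$$Q_\phi=I-\big(I+e^{\phi/2}GG^*e^{\phi/2}\big)^{-1}.$$

**Lemma 8.** *For $a\in(0,\alpha)$ and $\zeta>0$, there is a bounded quasi-local $\phi$ of this form such that $\|\mathbb EQ_\phi-aI\|_F^2\le\zeta^2p$ for large $p$.*

*Proof.* Define
$$\Phi(\phi)=\frac1p\,\mathbb E\log\det\big(I+e^{\phi/2}GG^*e^{\phi/2}\big)-\frac ap\operatorname{tr}\phi .$$
As a function of the diagonal entries of $\phi$, the log determinant has gradient $(Q_{kk})_k$ and Hessian $(\delta_{kl}Q_{kk}-|Q_{kl}|^2)_{k,l}\preceq I$, where $Q=Q_\phi$. So $\Phi$ is $1$-Lipschitz in operator norm. Also, the iteration $\phi_0=0$, $\phi_{j+1}=\phi_j-(\mathbb EQ_{\phi_j}-aI)$ satisfies
$$\Phi(\phi_{j+1})\le\Phi(\phi_j)-\frac1{2p}\|\mathbb EQ_{\phi_j}-aI\|_F^2 .$$
Each $\phi_j$ is diagonal and quasi-local, $\|\phi_j\|\le j$, and $\Phi(0)\le C$.

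It suffices to prove that $\Phi(\phi)\ge-C-o(1)$ for each quasi-local $\phi$, with $C$ independent of $\phi$. One of the first $O(\zeta^{-2})$ iterates then has the required property.

At a cost of at most $1$ in $\Phi$, assume that $\phi$ is a banded convolution. Write $\phi=\bar\phi I+\psi+\psi^*$, where $\bar\phi=\operatorname{tr}\phi/p$ and the kernel of $\psi$ is supported on lexicographically positive offsets. Convolutions commute, so
$$e^\phi=e^{\bar\phi}(e^\psi)^*e^\psi .$$
Deleting the wrap-around entries of $\psi$ gives a strictly lower triangular matrix $\psi'$ of bounded norm, with $\|\psi-\psi'\|_F^2=o(p)$.

Fix $\ell>r$ with $4qr/\ell<\alpha-a$. Then w.h.p. $\dim V^-\ge k:=\lfloor ap\rfloor$. Let $B$ consist of $k$ of the basis vectors from Lemma 1(ii). Since $GG^*\succeq\gamma BB^*$,
$$\log\det\big(I+e^{\phi/2}GG^*e^{\phi/2}\big)\ge k\log\gamma+k\bar\phi+\log\det\big((e^\psi B)^*e^\psi B\big).$$
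Replacing $\psi$ by $\psi'$ changes the last term by $o(p)$. Indeed, the two Gram matrices have spectra in a fixed compact subset of $(0,\infty)$ and differ by $o(\sqrt p)$ in Frobenius norm.

The matrix $e^{\psi'}$ is unit lower triangular, so it preserves the position and value of the first nonzero entry of each column of $B$. The $k$ rows of $e^{\psi'}B$ at these positions form a triangular matrix after the columns are reordered. By the Cauchy–Binet formula, the Gram determinant of $e^{\psi'}B$ is at least $\gamma^k$.

On the exceptional event, the log determinant defining $\Phi$ is still nonnegative. Thus $\Phi(\phi)\ge2a\log\gamma-1-o(1)$, as required. ∎

### C. Proof of Theorem 3

We may assume $\rho<1$. The entries of $S=I-1_\Omega/\rho$ have mean zero and variance $v=(1-\rho)/\rho$. Since $\rho>\alpha$, we can fix $\mu>\alpha/(1-\alpha)$ with $v\mu<1$. Given $\varepsilon>0$, fix $j$ with $\mu(v\mu)^j\le\varepsilon/32$.

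Let $\zeta>0$ be small, and take $\phi$ from Lemma 8 with $a=\alpha-\zeta$. The statements below hold w.h.p., and the constants $C,C_j$ do not depend on $\zeta$.

Let $\Pi$ be the projector onto $e^{\phi/2}V$. Let $Q=Q_\phi$, and choose a local $Q'$ with $\|Q-Q'\|\le\zeta$. Then $0\preceq Q\preceq\Pi$. Lemmas 2 and 8 give $\operatorname{tr}Q\ge(\alpha-C\zeta)p$, while $\operatorname{tr}\Pi=\dim V\le(\alpha+\zeta)p$. Therefore
$$\|\Pi-Q\|_F^2\le\operatorname{tr}(\Pi-Q)\le C\zeta p .$$
It follows that the matrices
$$\Psi=\frac{\Pi-\alpha I}{1-\alpha},\qquad Z_0=\frac{Q'-\mathbb EQ'}{1-\alpha}$$
satisfy $\|\Psi-Z_0\|_F^2\le C\zeta p$. By Lemma 2, all entries of $Z_0$ are at most $p^{-1/3}$. Comparing diagonals gives $\sum_k(\Pi_{kk}-\alpha)^2\le C\zeta p$. Moreover,
$$\|\Psi f_k\|^2=\frac{\alpha}{1-\alpha}+\frac{(1-2\alpha)(\Pi_{kk}-\alpha)}{(1-\alpha)^2}.$$
So all but $C\zeta p$ columns of $Z_0$ have squared norm at most $\mu$. Set the other columns to zero and call the result $Z$. Then $\|Z\|\le C$ and $\|\Psi-Z\|_F^2\le C\zeta p$.

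Condition on $\omega$ and apply (2) to each column of $Z$. This gives $\|(ZS)^jZ\|_F^2\le(\varepsilon/32+o(1))p$. For $T=(\Psi S)^j\Psi$ and sufficiently small $\zeta$, we obtain
$$\|T\|_F^2\le(\varepsilon/16+C_j\zeta+o(1))p\le\varepsilon p/4 .$$

For $h\in e^{\phi/2}V$ we have $\Psi h=h$ and $\|Sh-h\|=\|F_\Omega h\|/\rho$. Telescoping gives $\|Th-h\|\le C_j\|F_\Omega h\|$. On any subspace of $e^{\phi/2}V$ where $\|F_\Omega h\|\le\|h\|/(2C_j)$, we therefore have $\|Th\|\ge\|h\|/2$. Such a subspace has dimension at most $4\|T\|_F^2\le\varepsilon p$.

Finally, $e^{\phi/2}$ commutes with $1_\Omega$ and has condition number at most $e^{K}$, where $K=\sup_p\|\phi\|<\infty$. Thus $k_\sigma(F_\Omega)\le\varepsilon p$ for $\sigma=e^{-K}/(2C_j)$. ∎
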